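\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\tr}{{\rm tr}}
\title{A Short Proof of Local Consistency for Sparse-Group Log-Sum Penalized Graph Learning for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We revisit Tugnait's local consistency theorem for the sparse-group log-sum penalized estimator of the inverse power spectral density (PSD) of a Gaussian time series. We give a self-contained proof consisting of one Chernoff bound and one directional derivative. It requires no expansion of the log-likelihood and no condition on the curvature of the penalty. It improves the stated error constant and probability, and applies to every local minimizer in the stated ball. The printed sample size condition has a maximum where a minimum is needed. We prove the theorem with the minimum, and show by example that it is false with the maximum.
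\end{abstract}

\section{Introduction} \label{intro}

The conditional independence graph of a stationary Gaussian time series ${\bm x}(t) \in \mathbb{R}^p$ joins nodes $i$ and $j$ when the $i$th and $j$th component series are dependent given all the others. The edge is absent exactly when entry $(i,j)$ of the inverse PSD vanishes at all frequencies \cite{Dahlhaus2000}. Learning a sparse graph thus leads to estimating several matrices with a common sparsity pattern.

Penalized likelihood estimators for this task use the group lasso \cite{Jung2015}, the sparse-group lasso \cite{TugnaitSGL}, or a sparse-group form \cite{TugnaitLSP} of the log-sum penalty of \cite{Candes2008}. For the last, \cite[Theorem 1]{TugnaitLSP} asserts that some local minimizer is close to the truth in the Frobenius norm. Its proof is omitted there, and is described as following the lasso analysis based on Rothman et al.\ \cite{Rothman2008}. Proofs in this line appear in \cite{TugnaitSGL} for the convex penalty, and in \cite{Tugnait25a, Tugnait25b, Tugnait26} for related non-convex problems. The method of \cite{Rothman2008} compares objective values on a sphere around the truth. It expands the log-determinant with an integral remainder, bounds a Kronecker-product Hessian, and splits the other terms according to the support. A concise comparison of objective values for the ordinary graphical lasso is in \cite{Rigollet}.

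Loh and Wainwright \cite{Loh2015} instead test the first-order optimality condition in the direction of the true parameter, and we borrow this idea. Their argument goes through restricted strong convexity, and needs the curvature of the loss to dominate the concavity of the penalty. The hypotheses of \cite{TugnaitLSP} do not guarantee such domination.

In this paper we observe that the derivative in this direction can simply be written down. The log-determinant contributes an exact square. At a non-edge the direction is radial, so the two log-sum terms together outweigh the noise, and the pair can be discarded. What remains is one application of the Cauchy--Schwarz inequality to the diagonal and one to the edges. The whole proof, including the tail bound, is Sec.\ \ref{proof}. Sec.\ \ref{examples} only justifies our reading of the hypotheses.

{\em Notation}: For a matrix ${\bm A}$, we write $|{\bm A}|$, $\|{\bm A}\|$, $\|{\bm A}\|_F$ and ${\bm A}^H$ for its determinant, operator norm, Frobenius norm and conjugate transpose. For vectors, $\|\cdot\|$ is the Euclidean norm, and ${\bm e}_i$ is the $i$th unit vector. Given $p \times p$ matrices ${\bm A}_1, \ldots, {\bm A}_M$, the vector ${\bm A}^{(ij)} \in \mathbb{C}^M$ collects their $(i,j)$ entries. Also, $\iota = \sqrt{-1}$, and ${\cal N}_c$ is the proper complex Gaussian law.

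\section{Sparse-Group Log-Sum Penalized Negative Log-Likelihood}

Let ${\bm R}_{xx}(h) = \mathbb{E}\{{\bm x}(t+h){\bm x}^\top(t)\}$, let ${\bm S}_0(f) = \sum_h {\bm R}_{xx}(h) e^{-\iota 2\pi f h}$ be the true PSD, and let ${\bm d}_x(f) = n^{-1/2} \sum_{t=0}^{n-1} {\bm x}(t) e^{-\iota 2\pi f t}$ be the discrete Fourier transform (DFT) of the data. Form $M = \lfloor (n/2-m_t-1)/K \rfloor$ windows of $K = 2m_t+1$ frequencies each, and put
\[
 \tilde f_{k,\ell} = \frac{(k-1)K+m_t+1+\ell}{n}, \qquad \tilde f_k = \tilde f_{k,0}, \qquad
 \hat{\bm S}_k = \frac1K \sum_{\ell=-m_t}^{m_t} {\bm d}_x(\tilde f_{k,\ell}) {\bm d}_x^H(\tilde f_{k,\ell}) .
\]
By adopting the asymptotic law of the DFT and a PSD that is constant over each window, \cite[Sec.\ 2]{TugnaitLSP} works in the model
\begin{equation} \label{model}
 {\bm d}_x(\tilde f_{k,\ell}) \sim {\cal N}_c\big({\bm 0}, {\bm S}_0(\tilde f_k)\big), \quad \mbox{independently over } k \mbox{ and } \ell .
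\end{equation}
Call ${\bm \Omega} = [{\bm \Phi}_1 \; \cdots \; {\bm \Phi}_M]$ feasible if every ${\bm \Phi}_k$ is Hermitian positive definite. For $\lambda, \epsilon > 0$ and $\alpha \in [0,1]$, the objective of \cite{TugnaitLSP} on the feasible set is
\begin{align}
 L_{LSP}({\bm \Omega}) &= \sum_{k=1}^M \Big( \tr(\hat{\bm S}_k {\bm \Phi}_k) - \ln|{\bm \Phi}_k| \Big) + \sum_{i \ne j} g({\bm \Phi}^{(ij)}) , \label{obj} \\
 g({\bm z}) &= \alpha\lambda \sum_{k=1}^M \ln\Big(1+\frac{|z_k|}{\epsilon}\Big) + (1-\alpha)\lambda \ln\Big(1+\frac{\|{\bm z}\|}{\epsilon}\Big) . \label{pen}
\end{align}

\section{Consistency} \label{consist}

The quantities $p \ge 2$, $M$, $K$, $s$ and $\lambda$ may depend on $n$. Let ${\bm \Phi}_{0k} = {\bm S}_0^{-1}(\tilde f_k)$ and ${\bm \Omega}_0 = [{\bm \Phi}_{01} \; \cdots \; {\bm \Phi}_{0M}]$. Fix $\tau > 2$ and set
\[
 \sigma = \max_{i,f}\, [{\bm S}_0(f)]_{ii}, \qquad
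 C_0 = 80\,\sigma \sqrt{\frac{2\ln(16p^\tau M)}{\ln p}}, \qquad
 u = C_0 \sqrt{\frac{\ln p}{K}} .
\]
We make the following assumptions.
\begin{itemize}
\item[(A1)] The series is zero-mean, stationary and Gaussian, and each entry of ${\bm R}_{xx}(h)$ is absolutely summable in $h$.
\item[(A2)] The edge set ${\cal E}_0 = \{\{i,j\} : i \ne j, \ [{\bm S}_0^{-1}(f)]_{ij} \not\equiv 0\}$ has at most $s$ elements.
\item[(A3)] For constants $0 < \beta_{\min} \le \beta_{\max} < \infty$ and all $f$, $\beta_{\min}{\bm I} \preceq {\bm S}_0(f) \preceq \beta_{\max}{\bm I}$.
\item[(A4)] Either the DFT vectors follow (\ref{model}), as in \cite{TugnaitLSP}, or they have their exact finite-sample law and every entry of every $\mathbb{E}\hat{\bm S}_k - {\bm S}_0(\tilde f_k)$ has modulus at most $u/2$.
\end{itemize}

\noindent{\it Theorem 1 (Consistency)}. Given $\delta_1 \in (0,1)$, $\delta_2 > 0$ and $C_1 > 1$, define
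\[
 R = 2(2+C_1+\delta_2)(1+\delta_1)^2 \frac{C_0}{\beta_{\min}^2}, \qquad
 r_n = \sqrt{\frac{M(p+s)\ln p}{K}} .
\]
Assume (A1)--(A4). Let the sample size satisfy
\begin{equation} \label{size}
 K > 2\ln(16p^\tau M), \qquad R r_n \le \min\Big( \frac{\delta_1}{\beta_{\min}}, \; \epsilon(C_1-1) \Big),
\end{equation}
and let
\begin{equation} \label{lam}
 C_1 u \le \frac{\lambda}{\epsilon\sqrt M} \le \frac{C_1 u}{1+\alpha(\sqrt M-1)} \sqrt{1+\frac ps} .
\end{equation}
Then, with probability greater than $1 - 1/(Mp^{\tau-2})$, $L_{LSP}$ has a local minimizer $\hat{\bm \Omega}$ with $\|\hat{\bm \Omega} - {\bm \Omega}_0\|_F \le R r_n$, and every such local minimizer satisfies
\begin{equation} \label{bound}
 \|\hat{\bm \Omega} - {\bm \Omega}_0\|_F \le \sqrt2\,(1+C_1)(1+\delta_1) \frac{C_0}{\beta_{\min}^2}\, r_n < R r_n . \quad \bullet
\end{equation}

{\bf Remark 1}. The constants $C_0$ and $R$, the rate $r_n$ and the range (\ref{lam}) are those of \cite[Theorem 1]{TugnaitLSP}, where the probability is $1-1/p^{\tau-2}$. Assumption (A4) records the model used there and adds an alternative. Example 1 shows that it cannot be omitted. Condition (\ref{size}) spells out the requirement $n > \max\{N_1,N_2\}$ of \cite{TugnaitLSP}, with one correction: $N_2$ is printed with $\max$ in place of $\min$, and Example 2 shows that this makes the theorem false. The same author's later result \cite[Theorem 1]{Tugnait25a} imposes both inequalities, as we do. We make no claim for the case where only $Rr_n \le \delta_1/\beta_{\min}$ holds. $\;\Box$

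\section{Proof of Theorem 1} \label{proof}

We first bound the noise ${\bm W}_k = \hat{\bm S}_k - {\bm S}_0(\tilde f_k)$. The devices are familiar: polarization as in \cite{Ravikumar2011}, a covariance bound from the PSD as in \cite{Basu2015, Sun2018}, and a Chernoff bound for weighted chi-squares as in \cite{Laurent2000}.

\medskip\noindent{\it Lemma 1}. Assume (A1), (A3), (A4) and $K > 2\ln(16p^\tau M)$. With probability greater than $1-1/(Mp^{\tau-2})$, we have $|[{\bm W}_k]_{ij}| \le u$ for all $i,j,k$. $\quad\bullet$

\smallskip\noindent{\it Proof}. Put $\theta = \sqrt{\ln(16p^\tau M)/(2K)} < 1/2$, so that $u = 160\sigma\theta$. Any matrix ${\bm B}$ satisfies $B_{ij} = \frac14 \sum_{\omega^4=1} \bar\omega\, {\bm v}^H{\bm B}{\bm v}$, where ${\bm v} = {\bm e}_i + \omega{\bm e}_j$. The bias is at most $u/2$ by (A4), so it suffices to bound $|{\bm v}^H(\hat{\bm S}_k - \mathbb{E}\hat{\bm S}_k){\bm v}|$ by $u/2$ for the $4p^2M$ choices of $(i,j,\omega,k)$.

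Fix one choice. Then ${\bm v}^H\hat{\bm S}_k{\bm v} = \|{\bm z}\|^2/K$, where $z_\ell = {\bm v}^H{\bm d}_x(\tilde f_{k,\ell})$. Since ${\bm v}^H{\bm S}_0(f){\bm v} \le 4\sigma$ for all $f$, we have $\mathbb{E}\,{\bm z}{\bm z}^H \preceq 4\sigma{\bm I}$. This is immediate under (\ref{model}). For the exact law, the Toeplitz covariance matrix of the series ${\bm v}^H{\bm x}(t)$ is bounded by the supremum of its PSD, and the DFT is unitary.

Diagonalizing the covariance of the real Gaussian vector $({\rm Re}\,{\bm z}, {\rm Im}\,{\bm z})$ now gives
\[
 {\bm v}^H(\hat{\bm S}_k - \mathbb{E}\hat{\bm S}_k){\bm v} = \frac{4\sigma}{K}\, Y, \qquad Y = \sum_{m=1}^{2K} b_m(\xi_m^2-1),
\]
with $b_m \in [0,1]$ and independent standard normal $\xi_m$. For $|y| \le 1/4$, we have $\ln \mathbb{E}\, e^{y(\xi_m^2-1)} = -y - \frac12\ln(1-2y) \le 2y^2$. Hence $\mathbb{E}\, e^{\pm\theta Y/2} \le e^{K\theta^2}$, and Markov's inequality gives
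\[
 P\big(4\sigma|Y|/K > u/2\big) = P(|Y| > 20K\theta) \le 2e^{-9K\theta^2} = 2(16p^\tau M)^{-9/2} .
\]
The sum of these probabilities over the $4p^2M$ choices is less than $1/(Mp^{\tau-2})$. $\;\blacksquare$

\medskip
We also use two one-line computations. For Hermitian ${\bm A}, {\bm B} \succ {\bm 0}$, the identity ${\bm A}^{-1} - {\bm B}^{-1} = {\bm A}^{-1}({\bm B}-{\bm A}){\bm B}^{-1}$ gives
\begin{equation} \label{square}
 \tr\big[({\bm A}^{-1}-{\bm B}^{-1})({\bm B}-{\bm A})\big]
 = \big\|{\bm A}^{-1/2}({\bm B}-{\bm A}){\bm B}^{-1/2}\big\|_F^2
 \ge \frac{\|{\bm B}-{\bm A}\|_F^2}{\|{\bm A}\|\,\|{\bm B}\|} .
\end{equation}
(This strong monotonicity is standard; \cite{Chen2024} uses it to study the stability of the graphical lasso.) Next, since $|z_k| \le \|{\bm z}\| \le \sum_k |z_k|$,
\begin{equation} \label{radial}
 \frac{d}{dt}\, g(t{\bm z})\Big|_{t=1}
 = \alpha\lambda \sum_{k=1}^M \frac{|z_k|}{\epsilon+|z_k|} + (1-\alpha)\frac{\lambda\|{\bm z}\|}{\epsilon+\|{\bm z}\|}
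 \ge \frac{\lambda\|{\bm z}\|}{\epsilon+\|{\bm z}\|} .
\end{equation}

\noindent{\it Proof of Theorem 1}. Work on the event of Lemma 1, where $\|{\bm W}^{(ij)}\| \le \nu := u\sqrt M$ for all $i,j$. By (\ref{pen}), $g$ is Lipschitz with constant $\kappa := (\alpha\sqrt M + 1 - \alpha)\lambda/\epsilon$. The definition of $r_n$, together with (\ref{size}) and (\ref{lam}), gives
\begin{equation} \label{three}
 \nu\sqrt{p+s} = C_0 r_n, \qquad \kappa\sqrt s \le C_1C_0r_n, \qquad \lambda \ge \nu(\epsilon + Rr_n) .
\end{equation}

Let ${\cal B}$ be the convex set of feasible ${\bm \Omega}$ with $\|{\bm \Omega}-{\bm \Omega}_0\|_F \le Rr_n$. On this bounded set, $L_{LSP}$ is continuous and tends to $+\infty$ as a block becomes singular, so it attains its minimum. Let $\hat{\bm \Omega} = {\bm \Omega}_0 + {\bm \Delta}$ be any local minimizer relative to ${\cal B}$. The left derivative of $t \mapsto L_{LSP}({\bm \Omega}_0 + t{\bm \Delta})$ at $t=1$ exists, because norms have one-sided derivatives, and it is nonpositive. Substituting $\hat{\bm S}_k = {\bm \Phi}_{0k}^{-1} + {\bm W}_k$, this reads
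\begin{equation} \label{first}
 \sum_{k=1}^M \tr\big[({\bm \Phi}_{0k}^{-1} - \hat{\bm \Phi}_k^{-1}){\bm \Delta}_k\big]
 \le -\sum_{k=1}^M \tr({\bm W}_k{\bm \Delta}_k) - \sum_{i\ne j} g'_{ij}
 \le \sum_{i,j} \big( \nu\|{\bm \Delta}^{(ij)}\| - g'_{ij} \big) .
\end{equation}
Here $g'_{ii} = 0$, and for $i \ne j$, $g'_{ij}$ is the left derivative of $g({\bm \Phi}_0^{(ij)} + t{\bm \Delta}^{(ij)})$ at $t=1$.

We have $\|{\bm \Phi}_{0k}\| \le 1/\beta_{\min}$ and, by (\ref{size}), $\|\hat{\bm \Phi}_k\| \le (1+\delta_1)/\beta_{\min}$. By (\ref{square}), the left side of (\ref{first}) is therefore at least $\beta_{\min}^2\|{\bm \Delta}\|_F^2/(1+\delta_1)$.

On the right side, a non-edge has ${\bm \Phi}_0^{(ij)} = {\bm 0}$, so (\ref{radial}) and (\ref{three}) give $g'_{ij} \ge \nu\|{\bm \Delta}^{(ij)}\|$, and its term can be dropped. There remain $p$ diagonal terms and at most $2s$ edge terms, the latter with $|g'_{ij}| \le \kappa\|{\bm \Delta}^{(ij)}\|$. The Cauchy--Schwarz inequality and (\ref{three}) yield
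\[
 \frac{\beta_{\min}^2}{1+\delta_1}\|{\bm \Delta}\|_F^2
 \le \big(\nu\sqrt{p+2s} + \kappa\sqrt{2s}\,\big)\|{\bm \Delta}\|_F
 \le \sqrt2\,(1+C_1)\,C_0r_n\|{\bm \Delta}\|_F .
\]
This proves (\ref{bound}). In particular, a minimizer over ${\cal B}$ lies strictly inside the ball, so it is a local minimizer of $L_{LSP}$. $\;\blacksquare$

\medskip
{\bf Remark 2}. In \cite{TugnaitLSP}, $K \asymp n^\gamma$ with $1/2 < \gamma < 1$, so $M \to \infty$ and our probability tends to one. The error is then ${\cal O}_P(C_0C_1r_n)$. This is the rate ${\cal O}_P(C_1r_n)$ of \cite{TugnaitLSP}, which treats $C_0$ as a constant. Indeed $C_0$ is bounded when $\ln M = {\cal O}(\ln p)$, for instance when $p$ grows as a power of $n$. $\;\Box$

{\bf Remark 3}. Put $a = 1+\alpha(\sqrt M-1)$. It is also stated in \cite{TugnaitLSP} that $C_1 = 2a$ makes the range (\ref{lam}) nonempty for every $\alpha$. However, $C_1$ cancels, and the range is nonempty exactly when $a \le \sqrt{1+p/s}$. The proof above supplies a repair, since it uses the lower bound on $\lambda$ only through (\ref{three}). If $Rr_n \le \epsilon$, the left side of (\ref{lam}) may be replaced by $2u$. The choice $C_1 = 2a$ then gives a nonempty range for every $\alpha$. $\;\Box$

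\section{Examples} \label{examples}

In both examples $\alpha = 0$, $\tau = 3$, $\delta_1 = \delta_2 = 1/2$, and $K \asymp n^\gamma$ with $1/2<\gamma<1$. We take $\lambda$ at the lower end of (\ref{lam}). With $p$ and $C_1$ fixed, both $u$ and $Rr_n$ tend to zero.

\medskip
{\bf Example 1: (A4) cannot be omitted.} Let $p=2$, $s=1$, $C_1=2$ and ${\bm x}(t) = {\bm \xi}(t) + \frac12{\bm \xi}(t-n_0)$, with i.i.d.\ standard Gaussian ${\bm \xi}(t)$. Then (A1)--(A3) hold with constants independent of $n_0$, and (\ref{size}) holds at $n=n_0$ if $n_0$ is large. The PSD equals $\frac94{\bm I}$ at every frequency $m/n_0$, but the $n_0$ observations are i.i.d.\ with covariance $\frac54{\bm I}$.

Since the diagonal is not penalized, every local minimizer has $[\hat{\bm \Phi}_1^{-1}]_{11} = [\hat{\bm S}_1]_{11}$, which tends to $5/4$ in probability as $n_0 \to \infty$. An error of at most $Rr_n$ would force the limit $9/4$.

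\medskip
{\bf Example 2: the minimum in (\ref{size}) cannot be a maximum.} Let ${\bm J}$ denote an all-ones matrix, and let ${\bm A} = ({\bm J}_{201} - {\bm I}_{201})^{\otimes q}$. This is the adjacency matrix of a regular graph of degree $d = 200^q$ on $p = 201^q$ nodes. Its eigenvalues on ${\bm 1}^\perp$ have modulus at most $d/200$. Fix $q$ so that $d \le p/18$, and put
\[
 {\bm \Theta} = {\bm I} + \frac{100}{d}{\bm A}, \qquad {\bm Z} = 2{\bm A} - {\bm J} + {\bm I}, \qquad {\bm \Sigma} = {\bm \Theta}^{-1} - \frac1p{\bm Z} .
\]
The eigenvalues of ${\bm \Theta}$ are $101$ on ${\bm 1}$ and lie in $[\frac12,\frac32]$ on ${\bm 1}^\perp$. Those of ${\bm \Sigma}$ are thus at least $1-(2d+1)/p$ on ${\bm 1}$ and at least $\frac23-(2d+1)/p$ on ${\bm 1}^\perp$. Hence ${\bm \Sigma} \succeq \frac12{\bm I}$.

Let ${\bm x}(t)$ be i.i.d.\ ${\cal N}({\bm 0},{\bm \Sigma})$, so that (\ref{model}) is exact. Take $\beta_{\min} = 1/2$, $s = p^2-p$ and $c = 36 + \|{\bm \Theta}-{\bm \Sigma}^{-1}\|_F$. Fix a large $n$ such that $cpu \le 1/10$, and set $C_1 = 1/(pu)$. Then $\lambda/\epsilon = \sqrt M/p$ and $Rr_n \le 36\sqrt M$. For all large $\epsilon$ we have $Rr_n \le \epsilon(C_1-1)$, so the printed hypotheses hold.

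On the event of Lemma 1, suppose that $\hat{\bm \Omega}$ is a local minimizer within $36\sqrt M$ of ${\bm \Omega}_0$. Put ${\bm \Delta}_k = \hat{\bm \Phi}_k - {\bm \Theta}$, so that $\|{\bm \Delta}\|_F \le c\sqrt M$. The function
\[
 Q({\bm \Omega}) = \frac{\sqrt M}{p}\sum_{i\ne j}\|{\bm \Phi}^{(ij)}\| - \frac1p\sum_{k=1}^M \tr({\bm Z}{\bm \Phi}_k)
\]
is convex and nonnegative, and it vanishes at $[{\bm \Theta}\;\cdots\;{\bm \Theta}]$. It is therefore nondecreasing along the segment from that point to $\hat{\bm \Omega}$. Moreover, the gradient of $g({\bm z}) - \sqrt M\|{\bm z}\|/p$ tends to zero uniformly on bounded sets as $\epsilon \to \infty$. Differentiating $L_{LSP}$ along the segment as in (\ref{first}), with $\hat{\bm S}_k = {\bm \Theta}^{-1} - {\bm Z}/p + {\bm W}_k$, we get
\begin{equation} \label{contra}
 \sum_{k=1}^M \tr\big[({\bm \Theta}^{-1}-\hat{\bm \Phi}_k^{-1}){\bm \Delta}_k\big]
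 \le pu\sqrt M\,\|{\bm \Delta}\|_F + \frac{M}{10} \le \frac M5
\end{equation}
for all $\epsilon$ above a nonrandom threshold.

On the other hand, $51^2 > 2\cdot 36^2$, so at least half of the blocks satisfy $\|\hat{\bm \Phi}_k - {\bm \Sigma}^{-1}\|_F \le 51$. For these, $\|\hat{\bm \Phi}_k\| \le 53$ and $\|{\bm \Delta}_k\|_F \ge 48$. By (\ref{square}), each contributes at least $48^2/(101\cdot53) > 2/5$ to the left side of (\ref{contra}), and no block contributes a negative amount. This contradicts (\ref{contra}).

Thus, with probability greater than $1-1/p$, there is no local minimizer within $Rr_n$ of ${\bm \Omega}_0$. Replacing $({\bm x},\epsilon)$ by $(b{\bm x},\epsilon/b^2)$ with $\lambda$ fixed only rescales the problem, so the example applies to any prescribed $\epsilon$, however small.

\section{Conclusions}
We proved the local consistency theorem of \cite{TugnaitLSP}, with its sample size condition corrected, from a Chernoff bound and a single derivative along the segment joining the truth to the estimate. The proof gives a smaller constant and covers every local minimizer in the ball. It also applies to the exact DFT whenever the smoothing bias is at most half of the noise threshold $u$.

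\begin{thebibliography}{99}
\bibitem{Dahlhaus2000} R.\ Dahlhaus, ``Graphical interaction models for multivariate time series,'' {\em Metrika}, vol.\ 51, pp.\ 157--172, 2000.
\bibitem{Jung2015} A.\ Jung, G.\ Hannak and N.\ Goertz, ``Graphical LASSO based model selection for time series,'' {\em IEEE Signal Process.\ Lett.}, vol.\ 22, pp.\ 1781--1785, 2015.
\bibitem{TugnaitSGL} J.K.\ Tugnait, ``On sparse high-dimensional graphical model learning for dependent time series,'' arXiv:2111.07897, 2021.
\bibitem{TugnaitLSP} J.K.\ Tugnait, ``Sparse-group log-sum penalized graphical model learning for time series,'' arXiv:2204.13824, 2022.
\bibitem{Candes2008} E.J.\ Cand\`es, M.B.\ Wakin and S.P.\ Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' {\em J.\ Fourier Anal.\ Appl.}, vol.\ 14, pp.\ 877--905, 2008.
\bibitem{Rothman2008} A.J.\ Rothman, P.J.\ Bickel, E.\ Levina and J.\ Zhu, ``Sparse permutation invariant covariance estimation,'' {\em Electron.\ J.\ Statist.}, vol.\ 2, pp.\ 494--515, 2008.
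\bibitem{Tugnait25a} J.K.\ Tugnait, ``Multi-attribute graph estimation with sparse-group non-convex penalties,'' {\em IEEE Access}, 2025; arXiv:2505.11984.
\bibitem{Tugnait25b} J.K.\ Tugnait, ``On conditional independence graph learning from multi-attribute Gaussian dependent time series,'' arXiv:2512.07557, 2025.
\bibitem{Tugnait26} J.K.\ Tugnait, ``Conditional independence graph learning from dependent data via time-delay embedding,'' arXiv:2611.34616, 2026.
\bibitem{Rigollet} P.\ Rigollet and J.-C.\ H\"utter, ``High-dimensional statistics,'' arXiv:2310.19244, 2023.
\bibitem{Loh2015} P.-L.\ Loh and M.J.\ Wainwright, ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' {\em J.\ Mach.\ Learn.\ Res.}, vol.\ 16, pp.\ 559--616, 2015.
\bibitem{Ravikumar2011} P.\ Ravikumar, M.J.\ Wainwright, G.\ Raskutti and B.\ Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' {\em Electron.\ J.\ Statist.}, vol.\ 5, pp.\ 935--980, 2011.
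\bibitem{Basu2015} S.\ Basu and G.\ Michailidis, ``Regularized estimation in sparse high-dimensional time series models,'' {\em Ann.\ Statist.}, vol.\ 43, pp.\ 1535--1567, 2015.
\bibitem{Sun2018} Y.\ Sun, Y.\ Li, A.\ Kuceyeski and S.\ Basu, ``Large spectral density matrix estimation by thresholding,'' arXiv:1812.00532, 2018.
\bibitem{Laurent2000} B.\ Laurent and P.\ Massart, ``Adaptive estimation of a quadratic functional by model selection,'' {\em Ann.\ Statist.}, vol.\ 28, pp.\ 1302--1338, 2000.
\bibitem{Chen2024} R.\ Chen, H.\ Xu and H.\ Z\"ahle, ``Distributional stability of sparse inverse covariance matrix estimators,'' arXiv:2407.05110, 2024.
\end{thebibliography}

\end{document}
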